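\documentclass{elsarticle}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dv}{div}

\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\begin{frontmatter}
\title{A short proof of the almost ISS property for feedback connected systems, under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feketa, Stein Shiromoto and Dashkovskiy stated that a feedback loop of two input-to-state stable (ISS) systems is almost ISS if a small-gain condition holds on finitely many intervals and a density propagation inequality holds in the gaps. As printed, the statement is false. We give a short proof of it when the densities are defined throughout the open gaps and the intervals reach zero and infinity. The proof needs no overlap of regions and gives an explicit gain. Counterexamples show that none of these three provisos can be deleted. The same argument allows each to be weakened to a condition that is necessary for almost ISS.
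\end{abstract}
\end{frontmatter}

\section{Introduction}

A feedback loop of two ISS systems is ISS if its Lyapunov gains satisfy $\gamma_{12}\circ\gamma_{21}(r)<r$ for all $r>0$ \cite{JMW}; see \cite{JTP} for the trajectory version. If the inequality holds only on some intervals, solutions may be trapped in the gaps. For systems without inputs and with small gain near zero and near infinity, Stein Shiromoto, Andrieu and Prieur \cite{SAP} used the densities of Rantzer \cite{Rantzer} to show that almost no solution is trapped. Feketa, Stein Shiromoto and Dashkovskiy \cite[Theorem~3.2]{FSD} allowed inputs and several intervals, and asserted almost ISS in the sense of Angeli \cite{Angeli}. A version for networks is in \cite{SFD}.

The argument of \cite{FSD} builds a Lyapunov function from a curve between the two gains and examines it region by region. It takes the measure-theoretic step from \cite{Angeli,SAP}, and then follows a solution down a chain of overlapping regions. We know of no shorter argument in the literature. How much of this is needed?

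We use one observation. Each level $r$ above the input threshold with $\gamma_{12}\circ\gamma_{21}(r)\le r$, \emph{equality included}, defines a box whose boundary is crossed strictly inwards. No solution can accumulate on such a boundary. A bounded solution whose limit points lie above the threshold therefore ends up in a compact part of a single open gap, and the density excludes this for almost all initial conditions. The interpolating curve, the case analysis, the overlaps and the descent are no longer required.

The statement itself has to be corrected: \cite[Theorem~3.2]{FSD} is false as printed, for three independent reasons (Section~\ref{sec:ex}). Theorem~\ref{thm:main} proves it when the densities are defined throughout the open gaps, as the argument of \cite{FSD} tacitly assumes, and the intervals reach zero and infinity, as in \cite{SAP}. Theorem~\ref{thm:exact} uses the printed assumptions alone and covers every system for which the printed conclusion is true. Neither theorem requires more regularity than \cite{FSD} does.

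Several ingredients are borrowed. Maxima of Lyapunov functions come from \cite{JMW}, and are handled with Clarke's calculus in \cite{DRW}. Lemma~\ref{lem:density} is a version for compact sets of the mass transport argument of \cite{Rantzer,Angeli}. Bounding a lower limit first and then upgrading the bound by local stability also follows \cite{Angeli}. We prove what we need of these ideas, and quote only textbook facts.

\section{Preliminaries and notation}

As usual, $\cK$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at zero, and $\cK_\infty$ of the unbounded ones. Throughout, $\{i,j\}=\{1,2\}$. We study
\begin{equation}\label{sys}
\dot x_i=f_i(x_1,x_2,u_i),\qquad i=1,2,
\end{equation}
where $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$, $f_i\in\mathcal C^1$ and $f_i(0,0,0)=0$. We abbreviate this to $\dot x=f(x,u)$, $x\in\R^n$.

Inputs are measurable with finite essential supremum $|u|_\infty$, since otherwise the estimates below are void. Solutions are maximal. ``Almost every solution'' refers to the Lebesgue measure of initial conditions, for a fixed input. A \emph{limit point} of a solution is a limit of $x(t_\nu)$ with $t_\nu\to\infty$. For a fixed input, $\varphi_t:x(0)\mapsto x(t)$ is a $\mathcal C^1$ diffeomorphism between open sets, and its Jacobian determinant $J>0$ obeys Liouville's formula $\dot J=J\dv f$.

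\begin{defn}
A locally Lipschitz function $V_i$ is an \emph{ISS-Lyapunov function} for the $i$-th subsystem if there are $\underline\alpha_i,\overline\alpha_i,\alpha_i,\gamma_{ij},\gamma_i\in\cK_\infty$ such that $\underline\alpha_i(|x_i|)\le V_i(x_i)\le\overline\alpha_i(|x_i|)$ and, for almost all $(x,u_i)$,
\begin{multline}\label{iss}
V_i(x_i)\ge\max\{\gamma_{ij}(V_j(x_j)),\gamma_i(|u_i|)\}\\
\Rightarrow\quad \nabla V_i(x_i)\cdot f_i(x,u_i)\le-\alpha_i(|x_i|).
\end{multline}
\end{defn}

We need \eqref{iss} at every point. For a locally Lipschitz $V$, Clarke's derivative
\[
V^\circ(p;v)=\limsup_{y\to p,\ h\downarrow0}\frac{V(y+hv)-V(y)}{h}
\]
is upper semicontinuous in $(p,v)$ and continuous in $v$. It equals the upper limit of $\nabla V(y)\cdot v$ as $y\to p$ through points of differentiability outside any given null set \cite[Proposition~2.1.1, Theorem~2.5.1 and its corollary]{Clarke}. If $V_1,V_2$ are ISS-Lyapunov functions, then for \emph{all} $(x,u_i)$
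\begin{multline}\label{point}
V_i(x_i)\ge\gamma_{ij}(V_j(x_j))\quad\text{and}\quad V_i(x_i)>\gamma_i(|u_i|)\\
\Rightarrow\quad V_i^\circ(x_i;f_i(x,u_i))\le-\alpha_i(|x_i|).
\end{multline}
Indeed, by Fubini's theorem and continuity, for almost every $x_i$ the conclusion of \eqref{iss} holds for all $(x_j,u_i)$ that make its premise strict. Taking the upper limit gives \eqref{point} when both premises are strict. If the first premise is an equality, then $x_j\ne0$. The strict case for the $j$-th subsystem, with its other arguments set to zero, gives a vector $v$ with $V_j^\circ(x_j;v)<0$. Thus replacing $x_j$ by $x_j+hv$ makes the premise strict for small $h>0$, and we let $h\downarrow0$.

\section{Main Results}

Assumptions \ref{a1}--\ref{a3} below are those of \cite{FSD}.

\begin{assum}\label{a1}
Each subsystem has an ISS-Lyapunov function $V_i$.
\end{assum}

\begin{assum}\label{a2}
The function $g=\gamma_{12}\circ\gamma_{21}$ satisfies $g(r)<r$ on intervals $(\underline M_k,\overline M_k)$, $k=1,\dots,\ell$, numbered from left to right, and $g(r)=r$ at their finite endpoints. The value $\overline M_\ell=\infty$ is allowed.
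\end{assum}

We measure the state by the continuous function
\[
W(x)=\max\{V_1(x_1),\gamma_{21}^{-1}(V_2(x_2))\},
\]
which is never differentiated. Note that $|x|\le\psi(W(x))$, where $\psi=\underline\alpha_1^{-1}+\underline\alpha_2^{-1}\circ\gamma_{21}\in\cK_\infty$. For a bounded solution, $\underline w$ and $\overline w$ denote the lower and upper limits of $W(x(t))$ as $t\to\infty$. Let $\eta_0=\max\{\gamma_1,\gamma_{21}^{-1}\circ\gamma_2\}$.

\begin{lem}\label{lem:box}
Under Assumption~\ref{a1}, let $r>\eta_0(|u|_\infty)$ and $g(r)\le r$. Then $\{W\le r\}$ is forward invariant, and every solution with $\inf_tW(x(t))\le r$ is bounded and has $\overline w<r$.
\end{lem}

\noindent{\bf Proof.}
Put $r_1=r$, $r_2=\gamma_{21}(r)$ and $U(x)=\max_i\,(V_i(x_i)-r_i)$. Then $\gamma_{ij}(r_j)\le r_i$ and $\gamma_i(|u|_\infty)<r_i$. Hence \eqref{point} gives
\[
V_i^\circ(x_i;f_i(x,v_i))<0
\]
whenever $U(x)=0$, the index $i$ attains the maximum, and $|v|\le|u|_\infty$. By compactness and upper semicontinuity, there is $\eps>0$ such that the left side is at most $-\eps$ when $U(x)=0$ is relaxed to $|U(x)|\le\eps$.

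The function $U(x(t))$ is locally Lipschitz, and its derivative agrees almost everywhere with that of a maximizing term. Therefore
\[
\tfrac{d}{dt}U(x(t))\le-\eps\quad\text{for almost every $t$ with }|U(x(t))|\le\eps.
\]
So $\{U\le0\}=\{W\le r\}$ is forward invariant, and a solution that meets $\{U<\eps\}$ enters the compact set $\{U\le-\eps\}$ and stays there. The former set contains $\{W\le r'\}$ for some $r'>r$, and $W<r$ on the latter.\hfill$\blacksquare$

\medskip
In particular, every bounded solution satisfies
\begin{equation}\label{gap}
g(r)>r\quad\text{for all }r\in[\underline w,\overline w]\text{ with }r>\eta_0(|u|_\infty).
\end{equation}

The last assumption concerns the gaps. It uses the sets $\mathbf B_0=\emptyset$, $\mathbf A_{\ell+1}=\R^n$ and, for $1\le k\le\ell$, $\mathbf B_k=\{W\le\overline M_k\}$ and
\begin{multline*}
\mathbf A_k=\big\{x:\ V_1(x_1)\le\max\{\underline M_k,\gamma_{12}(\underline M_k)\},\\
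V_2(x_2)\le\max\{\gamma_{21}(\underline M_k),\gamma_{21}(\gamma_{21}(\underline M_k))\}\big\}.
\end{multline*}

\begin{assum}\label{a3}
For $k=1,\dots,\ell+1$ there is an open set $\mathbf D_k$ with $\mathbf A_k\setminus\mathbf B_{k-1}\subsetneq\cl\mathbf D_k$. On it are given a differentiable function $\rho_k>0$ and a continuous, almost everywhere positive function $q_k$. For some $\chi_k\in\cK$, all $x\in\mathbf D_k$ and all input values $v$,
\[
\max_iV_i(x_i)\ge\chi_k(|v|)\quad\Rightarrow\quad\dv(\rho_kf)(x,v)\ge q_k(x).
\]
\end{assum}

Let $\eta=\max_k\max\{\eta_0,\chi_k,\gamma_{21}^{-1}\circ\chi_k\}\in\cK_\infty$. The last premise then holds whenever $W(x)>\eta(|v|)$.

\begin{lem}\label{lem:density}
Under Assumption~\ref{a3}, fix $k$ and an input $u$. The initial conditions whose solutions eventually remain in some compact subset of the open set $\mathbf D_k\cap\{W>\eta(|u|_\infty)\}$ form a null set.
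\end{lem}

\noindent{\bf Proof.}
Drop the index $k$. By countable exhaustion it suffices to fix a compact subset $K$ and an integer $T$, and to show that
$Z=\{\xi:\varphi_t(\xi)\in K\text{ for all }t\ge T\}$ is null. This is a Borel set, since rational $t$ suffice.

Along a solution starting in $Z$ put $y(t)=\rho(x(t))J(t)$. For every $t\ge T$, differentiability of $\rho$ and Liouville's formula give, as $h\downarrow0$,
\begin{align*}
y(t+h)-y(t)&=J(t)\int_t^{t+h}\dv(\rho f)(x(t),u(\tau))\,d\tau+o(h)\\
&\ge h\,q(x(t))J(t)+o(h).
\end{align*}
The continuous function $y(t)-\int_T^tqJ\,d\tau$ thus has nonnegative right Dini derivatives everywhere, so it is nondecreasing. Integrating over $Z$ and changing variables, we obtain
\begin{equation}\label{mass}
m(t):=\int_{\varphi_t(Z)}\rho\,dx\ \ge\ m(T)+\int_T^t\!\int_{\varphi_\tau(Z)}q\,dx\,d\tau .
\end{equation}
Suppose that $Z$ is not null, so $m(T)>0$. Since $q>0$ almost everywhere, there is $c>0$ with $\int_{K\cap\{q<c\rho\}}\rho\,dx\le m(T)/2$. The inner integral in \eqref{mass} is then at least $c\,(m(\tau)-m(T)/2)\ge c\,m(T)/2$. Hence $m(t)\to\infty$, although $m(t)\le\int_K\rho\,dx<\infty$.\hfill$\blacksquare$

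\begin{defn}[\cite{Angeli}]
System \eqref{sys} is \emph{almost ISS} if the origin is locally asymptotically stable for $u=0$ and there is $\gamma\in\cK_\infty$ such that, for each input, almost every solution exists for all $t\ge0$ and satisfies $\limsup_{t\to\infty}|x(t)|\le\gamma(|u|_\infty)$.
\end{defn}

With $\overline M_0=0$ and $\underline M_{\ell+1}=\infty$, define the open gaps and their uncovered part by
\[
\mathbf G_k=\{\overline M_{k-1}<W<\underline M_k\},\qquad
\mathbf S=\bigcup_{k=1}^{\ell+1}(\mathbf G_k\setminus\mathbf D_k).
\]
The three provisos are
\[
\text{(H1)}\ \ \mathbf S=\emptyset,\qquad
\text{(H2)}\ \ \underline M_1=0,\qquad
\text{(H3)}\ \ \overline M_\ell=\infty.
\]
The set $\mathbf G_k$ is open, omits the origin and lies in $\mathbf A_k\setminus\mathbf B_{k-1}$. So (H1) holds if $\mathbf D_k$ itself contains $\mathbf A_k\setminus\mathbf B_{k-1}$, apart from the origin. It also follows from Assumption~\ref{a3} if $\interior\cl\mathbf D_k\subset\mathbf D_k\cup\{0\}$ for all $k$.

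\begin{thm}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3} and {\rm(H1)--(H3)}, system \eqref{sys} is almost ISS. For each input, almost every solution satisfies
\begin{equation}\label{gain}
\limsup_{t\to\infty}|x(t)|\le\psi\big(C\eta(|u|_\infty)\big),
\end{equation}
where $C=\max\{1,\underline M_2/\overline M_1,\dots,\underline M_\ell/\overline M_{\ell-1}\}$.
\end{thm}

\noindent{\bf Proof.}
Consider a bounded solution with $\underline w>\eta(|u|_\infty)$. By \eqref{gap}, the interval $[\underline w,\overline w]$ misses the closures of all the small-gain intervals. The limit points of the solution therefore form a compact subset of $\mathbf G_k\cap\{W>\eta(|u|_\infty)\}$ for a single $k$. If none is in $\mathbf S$, they all lie in $\mathbf D_k$, and the solution starts in the null set of Lemma~\ref{lem:density}. Thus, without using (H1)--(H3), outside a null set
\begin{equation}\label{key}
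\text{a bounded solution has $\underline w\le\eta(|u|_\infty)$ or a limit point in $\mathbf S$.}
\end{equation}

By (H3) and Lemma~\ref{lem:box} with large $r$, all solutions are bounded. By (H1) and \eqref{key}, almost all have $\underline w\le\eta(|u|_\infty)$. Let $a>\eta(|u|_\infty)$. By (H2) and (H3), some $r\in[a,Ca]$ has $g(r)\le r$: take $r=\underline M_k$ if $\overline M_{k-1}<a<\underline M_k$, and $r=a$ otherwise. For these solutions Lemma~\ref{lem:box} gives $\overline w<Ca$. Letting $a\downarrow\eta(|u|_\infty)$ proves \eqref{gain}.

Finally, let $u=0$. By (H2) and Lemma~\ref{lem:box}, the sets $\{W\le r\}$ with $0<r<\overline M_1$ are forward invariant. By \eqref{gap}, solutions in them have $\overline w=0$. So the origin is locally asymptotically stable.\hfill$\blacksquare$

\begin{rem}
The densities are used only on the open gaps $\mathbf G_k$. Under {\rm(H1)--(H3)}, the overlap regarded as essential in \cite[Remark~3.2]{FSD} is therefore unnecessary, and the gain in \eqref{gain} does not grow as the overlap shrinks.
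\end{rem}

The alternative \eqref{key} also settles all the remaining cases.

\begin{thm}\label{thm:exact}
Under Assumptions \ref{a1}--\ref{a3} alone, system \eqref{sys} is almost ISS if and only if the following conditions hold.
\begin{itemize}
\item[\rm(N1)] For each $\delta>0$ there is $s>0$ such that, whenever $|u|_\infty\le s$, almost every solution has no limit point in $\mathbf S\cap\{|x|\ge\delta\}$.
\item[\rm(N2)] The origin is locally asymptotically stable for $u=0$.
\item[\rm(N3)] For each $s\ge0$ there is $R<\infty$ such that, whenever $|u|_\infty\le s$, almost every solution is bounded with $\limsup_{t\to\infty}|x(t)|\le R$.
\end{itemize}
Moreover, {\rm(H1)}, {\rm(H2)} and {\rm(H3)} imply {\rm(N1)}, {\rm(N2)} and {\rm(N3)}, respectively.
\end{thm}

\noindent{\bf Proof.}
Necessity is immediate from the definition, and (H1) makes (N1) void. That (H2) implies (N2) was shown above. Under (H3) all solutions are bounded, and \eqref{gap} gives $\overline w\le\max\{\underline M_\ell,\eta_0(|u|_\infty)\}$, which proves (N3).

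For sufficiency, let $b(s)$ be the least $R$ in (N3). It exists because countable unions of null sets are null, and it is nondecreasing in $s$. We show that $b(s)\to0$ as $s\to0$, using Malkin's classical total stability property (see \cite{Hahn}), whose proof we recall.

Fix $\eps>0$. By (N2) there are $\delta\in(0,\eps)$ and $T>0$ such that unforced solutions starting in $\{|x|\le\delta\}$ stay in $\{|x|\le\eps/2\}$ and have $|x(T)|\le\delta/2$. By Gronwall's inequality, for small $s$ any input with $|u|_\infty\le s$ moves them by at most $\delta/2$ on $[0,T]$. By iteration, a solution with such an input that meets $\{|x|\le\delta\}$ stays in $\{|x|\le\eps\}$ afterwards.

Decrease $s$ so that $\psi(\eta(s))<\delta$ and (N1) applies. By (N3) and \eqref{key}, almost every solution then meets $\{|x|\le\delta\}$, so $b(s)\le\eps$. Consequently $\gamma(s)=s+\int_1^2b(\lambda s)\,d\lambda$ is of class $\cK_\infty$, and $\gamma\ge b$.\hfill$\blacksquare$

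\section{Counterexamples to the printed statement}\label{sec:ex}

Each system below satisfies Assumptions \ref{a1}--\ref{a3} and two of (H1)--(H3), and is not almost ISS. We take $x_i\in\R$, $V_i=|x_i|$ and $\gamma_{12}=\gamma_{21}=\kappa$, so that $g(r)-r$ has the sign of $\kappa(r)-r$. The same $\mathbf D,\rho,q,\chi$ serve for all $k$. The set $\mathbf D$ is dense, which gives the strict inclusion in Assumption~\ref{a3}. In the first two systems the input does not enter, so $\gamma_i$ and $\chi$ are arbitrary.

\medskip\noindent{\bf Example 1 (without (H1)).}
Let
\[
\dot x_i=-x_i+h(x_j),\qquad h(r)=\frac{3r|r|}{2+r^2},\qquad \kappa(r)=\max\{2h(r),r/2\}.
\]
Then \eqref{iss} holds with $\alpha_i(r)=r/2$, and the small-gain intervals are $(0,3-\sqrt7)$ and $(3+\sqrt7,\infty)$. On $\mathbf D=\{x_1\ne x_2\}$ take $\rho=q=|x_1-x_2|^{-3}$. Since $h$ is increasing,
\[
\dv(\rho f)=\rho\Big(1+3\,\frac{h(x_1)-h(x_2)}{x_1-x_2}\Big)\ge q.
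\]
However, $(2,2)$ is an equilibrium with eigenvalues $-1\pm2/3$, so it attracts an open set.

\medskip
In the other two examples $z=x_1+\mathrm ix_2$ and $\mathbf D=\R^2\setminus\{0\}$. The components of $z^5$ are $x_ip_i$, where $p_i=x_i^4-10x_i^2x_j^2+5x_j^4$ satisfies
\begin{equation}\label{p}
p_i\ge-20x_j^4\ \text{ always},\qquad p_i\ge\tfrac38x_i^4\ge\tfrac14|z|^4\ \text{ if }|x_i|\ge4|x_j|.
\end{equation}
The field $|z|^{-10}z^5=\bar z^{-5}$ is antiholomorphic, hence divergence free. Also, $\dv(|z|^{-a}z)=(2-a)|z|^{-a}$.

\medskip\noindent{\bf Example 2 (without (H2)).}
Let
\[
\dot z=-z^5-|z|^6z,\qquad\kappa(r)=\min\{4r,2+r/2\}.
\]
If $|x_i|\ge\kappa(|x_j|)$, then $|x_i|\ge4|x_j|$ or $|x_i|\ge2$. In the second case $|z|^6\ge3x_i^4x_j^2\ge12x_i^2x_j^2$. In both cases $p_i+|z|^6\ge x_i^4/4$, so \eqref{iss} holds with $\alpha_i(r)=r^5/4$. The small-gain interval is $(4,\infty)$, and $\rho=|z|^{-10}$ gives $\dv(\rho f)=2|z|^{-4}=:q$. On the diagonal $x_1=x_2$ we have $\dot z=(|z|^4-|z|^6)z$, so the origin is unstable.

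\medskip\noindent{\bf Example 3 (without (H3)).}
With $u=u_1+\mathrm iu_2$, let
\[
\dot z=\frac{u-z-z^5}{1+|z|^4},\qquad\kappa(r)=\max\{r/2,8r-1\},\qquad\gamma_i(r)=4r.
\]
If $|x_i|\ge\kappa(|x_j|)$, then either $|x_i|\ge4|x_j|$, or else $|x_j|<1/4$ and $|x_i|<1$. In both cases \eqref{p} gives $3/4+p_i\ge(1+|z|^4)/4$, so \eqref{iss} holds with $\alpha_i(r)=r/4$. The small-gain interval is $(0,1/7)$. For $\rho=(1+|z|^4)|z|^{-10}$ and $|z|\ge\chi(|u|):=2|u|$,
\[
\dv(\rho f)=8|z|^{-10}-10|z|^{-12}\,x\cdot u\ge3|z|^{-10}=:q.
\]

Choose $z_0$ with $5z_0^4=-1-\mathrm i$ and the constant input $u=z_0+z_0^5$. The orbits are those of the holomorphic equation $\dot z=P(z):=u-z-z^5$, where $P(z_0)=0$ and $P'(z_0)=\mathrm i$. Near $z_0$, the function $\zeta=\exp(\mathrm i\int dz/P)$ is a holomorphic coordinate in which this equation reads $\dot\zeta=\mathrm i\zeta$. Its time-$2\pi$ map is thus the identity near $z_0$. By the identity theorem, it is the identity on the connected component $\Omega$ of its open domain that contains $z_0$. So $\Omega$ is a union of periodic orbits.

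If $\Omega$ were bounded, $\cl\Omega$ would be compact and invariant, hence contained in that domain. Then $\Omega$ would be both open and closed, which is impossible. So for every $R$ the open set $\Omega\cap\{|z|>R\}$ is nonempty, and solutions starting there have $\limsup|z(t)|>R$. Thus (N3) fails, even though the system is forward complete and $\rho$ is integrable at infinity.

\section{Concluding remarks and open problems}

Under (H1)--(H3), almost ISS follows from two facts: a solution cannot accumulate on a small-gain level above the input threshold, and a set of positive measure cannot stay in a compact region where the density inequality holds. Without these provisos, the conclusion of \cite{FSD} holds exactly under (N1)--(N3).

Unlike (H1)--(H3), the latter conditions refer to solutions. It would be useful to have a condition on $f$ and $\rho_{\ell+1}$ that ensures (N3) when $\overline M_\ell<\infty$. Example~3 shows that forward completeness together with integrability of the density at infinity is not enough.

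\end{document}
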